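# The Price of Certifying a Reject Option: Sharp Limits of Shifted Losses beyond Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

For unit-norm linear scores, Shah, Chaudhari and Manwani (2024) showed that the adversarial reject option loss is the ordinary one shifted by the attack radius $\gamma$. For any 1-Lipschitz score, the shifted loss is still a certified upper bound. We ask whether minimizing this bound reaches the best possible adversarial risk. Without rejection it does. With rejection it does not, and we determine the loss exactly.

To match the optimal risk at radius $\gamma$ on every distribution, a confidence-based classifier or a predictor–rejector pair must lower its certified radius to $\gamma/2$. A classifier with an extra reject logit must lower it to $2\gamma/3$. A score with any fixed number $k\ge2$ of outputs, normalized jointly in the Euclidean norm, must lower it to $\frac{\sqrt3}{2}\gamma$, however the outputs are decoded. All these radii suffice. Just above each of them, the worst-case risk ratio jumps to $1/(2d)$, where $d$ is the cost of rejection. In contrast, a suitably normalized instance-specific threshold loses nothing. For $K$ classes, $k$ separately normalized scores lose nothing if and only if $K\le\binom{k}{\lfloor k/2\rfloor}$.

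## 1. Introduction

A classifier used for high-stakes decisions should withstand small perturbations of its input, and it should decline to answer when the classes cannot be told apart. Shah et al. (2024) combine both requirements in one loss, $\ell_d^\gamma$. Their study of surrogates rests on an identity: for a unit-norm linear score, an attack of radius $\gamma$ subtracts exactly $\gamma$ from the margin. They name richer hypothesis sets as future work.

The natural nonlinear counterpart of a unit-norm linear score is a 1-Lipschitz score. An attack then subtracts at most $\gamma$ from the margin, so the shifted loss becomes a certificate. In classification without rejection, this certificate costs nothing once the score is optimized, because a distance function certifies every robust point (Leino et al., 2021; Béthune et al., 2022; Leino, 2023).

This paper asks: **is the shift still free when the classifier may reject, and if not, what is its exact price?** The answer depends on the *head* of the classifier, by which we mean the norm on its outputs and the rule that decodes them.

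### Key Contributions

- We find the exact fraction of the radius that five heads can certify while matching the optimal risk. The fractions are $\frac12,\frac12,\frac23,\frac{\sqrt3}{2}$ and $1$. We also find the exact worst-case ratio and excess risk at every larger fraction up to $1$ (Theorem 1).
- We show that $\frac{\sqrt3}{2}$ is a barrier for every decoding of $k$ Euclidean outputs, once the input dimension is at least $2k+2$. It is attained for every number of classes (Theorem 2). No strictly convex output norm is lossless (Theorem 3).
- We show that the shifted double ramp loss becomes asymptotically exact when its threshold depends on the instance (Corollary 4). We determine how many separately normalized scores are needed for $K$ classes (Theorem 5).

## 2. Related Work

### 2.1 Lipschitz Certificates

Tsuzuku et al. (2018) certify robustness by comparing the margin with a Lipschitz constant. Yang et al. (2020) use distances to the classes as scores for separated data. Our constructions also start from these distances.

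The closest results to ours are completeness theorems. Leino et al. (2021, Theorem 3) show that a global Lipschitz constant can certify whatever a local one can. Béthune et al. (2022) show that signed distance functions give tight certificates. Leino (2023, Theorem 2) shows that Lipschitz certification is complete over all Lipschitz functions, and that piecewise linearity destroys completeness. In these works, an abstention only reports that certification failed. Here the classifier must also certify that it outputs *either the true label or a rejection* throughout a ball. We show that completeness then fails even over all Lipschitz functions.

### 2.2 Reject Option Classification

The cost model and the confidence-based rule go back to Chow (1970). Other parametrizations use a separate rejector (Cortes et al., 2016), an extra logit (Mozannar and Sontag, 2020), an instance-specific threshold (Kalra et al., 2021), or one score per class (Charoenphakdee et al., 2021). In the absence of an adversary, each of them can express Chow's rule.

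### 2.3 Rejection under Adversarial Attacks

Kato et al. (2020) and Chen et al. (2023) study adversarial training with rejection. Sheikholeslami et al. (2021) certify networks that have an abstain class, and Zhang et al. (2026) certify detection through Lipschitz margins. Tramèr (2022) relates detection at one radius to classification at half that radius. Our confidence-based construction resembles his, although his theorem compares two tasks and involves no certificate. Shah et al. (2024) extend the calibration analysis of Bao et al. (2020) to rejection. From their paper we use only the loss, the shift identity and the shifted ramp.

We know of no earlier work that determines the gap between certified and optimal reject option risk.

## 3. Preliminaries

### 3.1 Notations

Inputs lie in Euclidean $\mathbb R^n$, and all balls are closed. The label set $\mathcal Y$ has $K\ge2$ elements, with $\mathcal Y=\{+1,-1\}$ when $K=2$. We write $[a]_+=\max(a,0)$. The distance to the empty set is $\infty$. The rejection cost $d\in(0,\frac12)$ is fixed, and we put

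$$m=\frac{d}{2(1-d)},\qquad \Delta_d=(1-2d)\,m=\frac{d(1-2d)}{2(1-d)}.$$

Classifiers and decoding rules are Borel. The set of points whose ball meets a given Borel set is analytic, so all losses below are universally measurable.

### 3.2 Adversarial Reject Option Risk

Let $h:\mathbb R^n\to\mathcal Y\cup\{\perp\}$ and $\gamma>0$. An example $(x,y)$ is **correct** if $h=y$ throughout $B(x,\gamma)$. It is **safe** if $h\in\{y,\perp\}$ throughout $B(x,\gamma)$. The worst-case loss over the ball is

$$(1-d)\,\mathbb 1\{\text{not safe}\}+d\,\mathbb 1\{\text{not correct}\}.\tag{1}$$

We write $\mathcal R^\gamma(P)$ for the infimum over all $h$ of the expectation of (1) under a distribution $P$.

### 3.3 The Shifted Loss

A confidence-based classifier outputs $\operatorname{sign}f(x)$ when $|f(x)|>\rho$ and rejects otherwise. For unit-norm linear $f$, Shah et al. (2024) show that (1) equals

$$\ell_d^\gamma(yf(x),\rho)=(1-d)\,\mathbb 1\{yf(x)<-\rho+\gamma\}+d\,\mathbb 1\{yf(x)\le\rho+\gamma\}.\tag{2}$$

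Throughout, $\ell_d^\gamma$ denotes the formula (2), whether or not $f$ is linear.

### 3.4 Classical Results

We use four standard theorems.

- **Kirszbraun (1934).** A 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space.
- **Borsuk–Ulam** (Borsuk, 1933). If $N>k$ and $\varphi:\mathbb S^{N-1}\to\mathbb R^k$ is continuous, then $\varphi(u)=\varphi(-u)$ for some $u$.
- **Poincaré inequality** (see Bakry et al., 2014). For $N\ge2$, a real $L$-Lipschitz function of a uniform point of $\mathbb S^{N-1}$ has variance at most $L^2/(N-1)$.
- **Sperner (1928).** A family of subsets of $\{1,\dots,k\}$, none of which contains another, has at most $\binom{k}{\lfloor k/2\rfloor}$ members.

## 4. Proposed Work: Certification in the Adversarial Robust Reject Option Setting

**Definition 1 (Head and certified risk).** A *head* $H$ consists of a finite-dimensional normed space $Z$ and a family of *links* $\psi:Z\to\mathcal Y\cup\{\perp\}$. A *score* is a 1-Lipschitz map $f:\mathbb R^n\to Z$.

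At radius $r$, an example $(x,y)$ is *certified correct* if $\psi=y$ throughout $B_Z(f(x),r)$. It is *certified safe* if $\psi\in\{y,\perp\}$ there. The certified loss is (1) with these two notions. Its expectation, minimized over all scores and all links of $H$, has infimum $\mathcal C_H^r(P)$.

Since $f(B(x,r))\subseteq B_Z(f(x),r)$, the certified loss bounds the adversarial loss of $\psi\circ f$. Hence $\mathcal C_H^\gamma\ge\mathcal R^\gamma$. For $Z=\mathbb R$ and the confidence-based link, the certified loss is exactly $\ell_d^r$.

**Definition 2 (Radius ratio).** The *radius ratio* $\theta_H$ is the supremum of those $\theta\in[0,1]$ for which $\mathcal C_H^{\theta\gamma}(P)\le\mathcal R^\gamma(P)$ holds for all $n$, $P$ and $\gamma$. The head is *lossless* if this inequality always holds at $\theta=1$.

### 4.1 Analysis of the Radius Ratio

We first describe both risks through distances, in the spirit of the conflict graphs of Dai et al. (2023).

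**Lemma 1.** Let $y\ne y'$. If $(x,y)$ is correct and $(x',y')$ is safe, then $\|x-x'\|>2\gamma$. If they are respectively certified correct and certified safe at radius $r$, then $\|f(x)-f(x')\|_Z>2r$.

A **pattern of gap $D$** is a family of compact sets $A_y\subseteq S_y\subseteq\mathbb R^n$, $y\in\mathcal Y$, with $\operatorname{dist}(A_y,S_{y'})\ge D$ whenever $y\neq y'$. Its **cost** is

$$(1-d)\,P\{(x,y):x\notin S_y\}+d\,P\{(x,y):x\notin A_y\}.$$

**Lemma 2.** $\mathcal R^\gamma(P)$ is the infimum of the costs of patterns of gap greater than $2\gamma$.

For $K=2$ we compare five heads. The norm $\ell_\infty^k$ means that each of the $k$ outputs is 1-Lipschitz separately. Ties are broken by any fixed rule.

| Head | $Z$ | Links | $\theta_H$ |
|---|---|---|---|
| Confidence-based | $\mathbb R$ | $\operatorname{sign}z$ if $\lvert z\rvert>\rho$, else $\perp$; any $\rho\ge0$ | $1/2$ |
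| Predictor–rejector | $\ell_\infty^2$ | $\operatorname{sign}z_1$ if $z_2>0$, else $\perp$ | $1/2$ |
| Extra logit | $\ell_\infty^3$ | $\arg\max(z_{+1},z_{-1},z_\perp)$ | $2/3$ |
| Euclidean | $\ell_2^k$, fixed $k\ge2$ | all links | $\sqrt3/2$ |
| Instance-specific | $\ell_1^2$ | $\operatorname{sign}z_1$ if $\lvert z_1\rvert>\lvert z_2\rvert$, else $\perp$ | $1$ |

**Theorem 1.** Let $K=2$ and $\gamma>0$. The radius ratios are those in the table. More precisely, the following holds for each head.

1. If $\theta\le\theta_H$, then $\mathcal C_H^{\theta\gamma}(P)\le\mathcal R^\gamma(P)$ for all $n$ and $P$.
2. If $\theta_H<\theta\le1$, then
$$\sup_{n,P}\frac{\mathcal C_H^{\theta\gamma}(P)}{\mathcal R^\gamma(P)}=\frac1{2d},\qquad \sup_{n,P}\big(\mathcal C_H^{\theta\gamma}(P)-\mathcal R^\gamma(P)\big)=\Delta_d,$$
where the ratio is taken over distributions with $\mathcal R^\gamma(P)>0$.

For the first three heads, a distribution on four labeled points in the plane attains both suprema.

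**All or nothing.** Up to $\theta_H$, a head delivers the full benefit of rejection. Just above $\theta_H$, it may deliver none. The extremal distributions have optimal risk $2dm$. Their best certified risk is $m$ (in the limit $n\to\infty$ for the Euclidean head), and this is already achieved without rejecting any example. For $d=0.2$ the two risks are $0.05$ and $0.125$.

### 4.2 Negative Result for Euclidean Heads

The Euclidean head may use any link, including one tailored to $P$. It is nevertheless lossy, with a constant that depends neither on the number of classes nor on adding more outputs.

**Theorem 2.** Let $K\ge2$, let $\gamma>0$, and let $H$ be $\ell_2^k$ with all links.

1. If $k\ge K$ and $\theta\le\sqrt3/2$, then $\mathcal C_H^{\theta\gamma}(P)\le\mathcal R^\gamma(P)$ for all $n$ and $P$.
2. If $k\ge1$, $n\ge2k+2$ and $\sqrt3/2<\theta\le1$, then some $P$ on $\mathbb R^n\times\mathcal Y$ satisfies $\mathcal R^\gamma(P)\le2dm<\mathcal C_H^{\theta\gamma}(P)$ and
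$$\mathcal C_H^{\theta\gamma}(P)\ \ge\ m-\Delta_d\,\frac{32k}{(4\theta^2-3)^2(n-3)}.$$

Some condition on $n$ is necessary, since the identity score is lossless when $k\ge n$.

The theorem also covers Euclidean features of *any* width followed by a linear layer $W$ with $k$ rows. If the link depends on $z$ only through $Wz$, then projecting the score onto the row space of $W$ leaves the certified loss unchanged. Wider hidden layers therefore do not help such a certificate.

The idea of the proof is as follows. Rejection forces a good score to keep certain short segments nearly straight. We arrange a sphere of such segments so that a map with few outputs must fold one of them.

### 4.3 Negative Result When the Output Norm is Strictly Convex

**Theorem 3.** Let $K\ge2$, and let $H$ be a finite-dimensional strictly convex space with all links. Then $\theta_H<1$. In particular, no head on $\ell_p^k$ with $1<p<\infty$ is lossless.

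**NOTE:** The appendices contain the proofs for this section and the next.

## 5. Lossless Heads and Their Surrogates

### 5.1 Shifted Double Ramp Loss with an Instance-Specific Threshold

Let $\mathcal F$ be the set of pairs of functions $(g,\rho)$ such that $\rho\ge0$ and both $g+\rho$ and $g-\rho$ are 1-Lipschitz. Since $|a|+|b|=\max(|a+b|,|a-b|)$, these pairs are scores for the instance-specific head. Their certified loss is

$$\ell_d^\gamma\big(yg(x),\rho(x)\big).$$

So formula (2) can be kept. What must change is the constant threshold and the normalization.

The double ramp loss (Manwani et al., 2015), shifted by $\gamma$ as in Shah et al. (2024), is

$$\ell_{\rm dr}^{\mu,\gamma}(t,\rho)=d\,\phi_\mu(t-\gamma-\rho)+(1-d)\,\phi_\mu(t-\gamma+\rho),\qquad \phi_\mu(s)=\frac{[\mu-s]_+-[-\mu^2-s]_+}{\mu}.$$

**Corollary 4.** Let $K=2$.

1. Let $P$ be arbitrary and $\mu_i\downarrow0$. Suppose that $(g_i,\rho_i)$ minimizes $\mathbb E\,\ell_{\rm dr}^{\mu_i,\gamma}(yg(x),\rho(x))$ over $\mathcal F$ up to an error tending to $0$. Then its certified risk and its adversarial risk both converge to $\mathcal R^\gamma(P)$.
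2. With 1-Lipschitz $g$ and constant $\rho$, there is a $P$ for which an exact minimizer of $\mathbb E\,\ell_d^\gamma$ has adversarial risk at least $\mathcal R^\gamma(P)+\Delta_d$.

### 5.2 Number of Scores for $K$ Classes

**Theorem 5.** Let $K\ge2$, and let $H$ be $\ell_\infty^k$ with all links. If $K\le\binom{k}{\lfloor k/2\rfloor}$, then $H$ is lossless. Otherwise $\theta_H\le4/\sqrt{17}$.

The least sufficient $k$ is therefore $\log_2K+\frac12\log_2\log_2K+O(1)$. Without rejection, $\lceil\log_2K\rceil$ scores suffice, by the same construction with any distinct codewords. The codes we use are the completely separating systems of Spencer (1970). The theorem shows that real-valued scores and arbitrary links cannot improve on them.

## 6. Conclusion and Future Work

Replacing an attack by a shift is exact for linear scores, and it is free for Lipschitz scores without rejection. With rejection it has a sharp price that depends on the head. Every strictly convex output norm pays a positive price, whereas two separately normalized scores pay none for two classes.

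These results concern population risks over all Lipschitz scores. The lower bounds thus apply to every network certified in this way, but the upper bounds say nothing about network size or training. Three questions remain open: the exact ratio for general $\ell_p^k$ heads, the Euclidean ratio for $2\le k<K$, and the input dimensions $k<n<2k+2$.

## Appendix A. Proofs of Lemmas 1 and 2, and Two Tools

Throughout the appendices, $r=\theta\gamma$.

**Proof of Lemma 1.** Otherwise the midpoint lies in both balls. The output there would equal $y$ and also belong to $\{y',\perp\}$, which is impossible. ∎

**Proof of Lemma 2.** Given a pattern of gap $D>2\gamma$, let $h=y$ within distance $\gamma$ of $A_y$, and let $h=\perp$ elsewhere. These neighborhoods are disjoint. Examples $(x,y)$ with $x\in A_y$ are correct, and those with $x\in S_y$ are safe. So the risk of $h$ is at most the cost.

Conversely, fix $h$ and $\varepsilon>0$. By inner regularity, choose for each label $y$ a compact set $A_y$ of correct points and a compact set $S_y$ of safe points, such that the cost exceeds the risk of $h$ by at most $\varepsilon$. Replace $S_y$ by $S_y\cup A_y$. By Lemma 1 and compactness, the resulting pattern has a gap greater than $2\gamma$. ∎

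**A tool for upper bounds.** A score and a link *realize* a pattern if every $(x,y)$ with $x\in A_y$ is certified correct and every $(x,y)$ with $x\in S_y$ is certified safe. Their certified risk is then at most the cost. By Lemma 2, to prove $\mathcal C_H^r\le\mathcal R^\gamma$ it suffices to realize every pattern of gap $D>2\gamma$.

For such a pattern, define the 1-Lipschitz functions

$$t_y(x)=[D-\operatorname{dist}(x,A_y)]_+ .$$

For $y'\ne y$ they satisfy

$$t_y=D\ \text{ on }A_y,\qquad t_{y'}=0\ \text{ on }S_y,\qquad t_y+t_{y'}\le D\ \text{ everywhere}.\tag{3}$$

The last property follows from $\operatorname{dist}(x,A_y)+\operatorname{dist}(x,A_{y'})\ge D$.

**A tool for lower bounds.** Fix two labels and call them $\pm1$. A *quadruple* $(a_+,b_+,b_-,a_-)$ of points defines the distribution with mass $m$ on each $(b_y,y)$ and mass $\frac12-m$ on each $(a_y,y)$. A score and a link *solve* the quadruple if both $(a_y,y)$ are certified correct and both $(b_y,y)$ are certified safe.

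**Lemma 3.** Suppose that $\|b_+-b_-\|\le2r$. The certified risk on the quadruple is at least $2dm$. If the quadruple is not solved, it is at least $m=2dm+\Delta_d$.

*Proof.* If some $b_y$ is not certified safe, it contributes $m$. Otherwise, Lemma 1 shows that neither $b_y$ is certified correct, so together they contribute $2dm$. If in this case the quadruple is unsolved, some $a_y$ contributes at least $d(\frac12-m)=\Delta_d$ more. ∎

## Appendix B. Proof of Theorem 1

For the Euclidean head, part 1 and the lower bounds in part 2 follow from Theorem 2 by letting $n\to\infty$. The proof of Theorem 2 does not use this appendix.

### Step 1: Radii up to the threshold

Fix a pattern of gap $D>2\gamma$. Put $g=(t_+-t_-)/2$ and $T=\max(t_+,t_-)$. Both are 1-Lipschitz. By (3), on $S_y$ we have $T=t_y$ and $yg=T/2$, and on $A_y$ we have $T=D$.

*Confidence-based.* Here $r<D/4$. Take $f=g$ and $\rho=D/4$. On $S_y$ we have $yf\ge0>-\rho+r$. On $A_y$ we have $yf=D/2>\rho+r$.

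*Predictor–rejector.* Here $r<D/4$. Take $f=(g,\,T-3D/4)$. Let $x\in S_y$, and let $z$ lie in the ball around $f(x)$. If $T\ge D/2$, then $yz_1>0$. If $T<D/2$, then $z_2<0$. In both cases the output is $y$ or $\perp$. If $x\in A_y$, then $yz_1>0$ and $z_2>0$.

*Extra logit.* Here $r<D/3$. Take $f=(t_+,\,t_-,\,4D/3-T)$. On $S_y$ the logit of $-y$ is $0$, while the larger of the other two is at least $2D/3>2r$. On $A_y$ the logit of $y$ leads by $2D/3>2r$.

*Instance-specific.* Here $r<D/2$. Take $f=(g,\rho)$ with $\rho=(D-t_+-t_-)/2$. This pair lies in $\mathcal F$, because $\rho\ge0$ by (3), $g+\rho=D/2-t_-$ and $g-\rho=t_+-D/2$.

Over the $\ell_1$ ball around $f(x)$, the minimum of $yz_1-|z_2|$ is $yg-\rho-r$, and the maximum of $-yz_1-|z_2|$ is $-yg-\rho+r$. Hence the certified loss is $\ell_d^r(yg,\rho)$, as it is for every pair in $\mathcal F$. On $S_y$ we have $yg+\rho=D/2>r$. On $A_y$ we have $yg-\rho=D/2>r$.

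In all four cases the pattern is realized.

### Step 2: Lower bounds above the threshold

Let $\theta>\theta_H$, and choose $D$ with $2\gamma<D<2r/\theta_H$. In each quadruple below, the sets $A_y=\{a_y\}$ and $S_y=\{a_y,b_y\}$ form a pattern of gap $D$, so $\mathcal R^\gamma\le2dm$. Also $\|b_+-b_-\|\le2r$. We assume that the quadruple is solved and reach a contradiction. Lemma 3 then gives $\mathcal C_H^r\ge m$.

*Confidence-based* ($D<4r$). Let $a_+$, $a_-$ and $b_+=b_-$ be the vertices of an equilateral triangle of side $D$. By Lemma 1, their three real scores are pairwise more than $2r$ apart. Two of them then differ by more than $4r>D$, contradicting the Lipschitz condition. This argument works for every link on $\mathbb R$.

*Predictor–rejector* ($D<4r$). On the line, take $a_y=3yD/4$ and $b_y=yD/4$. Correctness of $a_y$ gives $f_2(a_y)>r$, so $f_2(b_y)>r-D/2>-r$. The upper edge of the square around $f(b_y)$ is therefore accepted. Safety then forces $yf_1(b_y)\ge r$. Hence

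$$2r\le f_1(b_+)-f_1(b_-)\le D/2<2r.$$

*Extra logit* ($D<3r$). On the line, take $a_y=2yD/3$ and $b_y=yD/3$. Differences of logits are 2-Lipschitz. At $a_y$ we have $f_y-f_\perp\ge2r$, so at $b_y$ we have $f_y-f_\perp\ge2r-2D/3>0$.

Suppose that $f_y-f_{-y}<2r$ at $b_y$. Raising $f_{-y}$ by $r$ and lowering the other logits by $r$ would make $-y$ the unique winner, contradicting safety. Thus $f_+-f_-$ is at least $2r$ at $b_+$ and at most $-2r$ at $b_-$. This gives $4r\le4D/3<4r$.

### Step 3: Matching upper bounds

Fix a pattern of gap $D>2\gamma\ge2r$. Write

$$w=P\{x\notin S_y\},\qquad \alpha=P\{x\in S_y\setminus A_y\},$$

so that its cost is $c=w+d\alpha$. We give two constructions for each of the first three heads. The Euclidean head can imitate the confidence-based head in its first coordinate.

*Giving up rejection.* Let the label $y_0$ carry at least half of the mass $\alpha$, and put $q=y_0(D/2-t_{-y_0})$. For the three heads, use respectively

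- the score $q$ with $\rho=0$;
- the score $(q,D)$;
- the score $(q,-q,-D)$.

Each certifies as correct the label $y_0$ on $S_{y_0}$ and the label $-y_0$ on $A_{-y_0}$. Hence

$$\mathcal C_H^r\le w+\frac\alpha2\le\min\Big\{\frac{c}{2d},\ c+\Big(\frac12-d\Big)\alpha\Big\}.\tag{4}$$

*Giving up one label.* Let the label $y_1$ carry at least half of the mass $P\{x\in A_y\}\le1-\alpha$, and put $q=t_{y_1}-D/2$. Use respectively

- the score $y_1t_{y_1}$ with $\rho=D/2$;
- the score $(y_1D,q)$;
- the logits $f_{y_1}=q$, $f_{-y_1}=-D$, $f_\perp=-q$.

In each case, the link never outputs $-y_1$ on a ball $B_Z(f(x),r)$. It outputs only $y_1$ there if $x\in A_{y_1}$, and only $\perp$ if $x\in S_{-y_1}$. Hence

$$\mathcal C_H^r\le c+\frac{d(1-\alpha)}{2}.\tag{5}$$

The additive excess in (4) increases with $\alpha$, and the one in (5) decreases. Both equal $\Delta_d$ at $\alpha=d/(1-d)$. Taking the infimum over patterns gives

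$$\mathcal C_H^r\le\min\Big\{\frac{\mathcal R^\gamma}{2d},\ \mathcal R^\gamma+\Delta_d\Big\}.$$

The distributions of Step 2 satisfy $\mathcal R^\gamma\le2dm$ and $\mathcal C_H^r\ge m$, so they attain both bounds. ∎

## Appendix C. Proof of Theorem 2

### Part 1

Fix a pattern of gap $D>2\gamma$, so that $2r<\sqrt3D/2$. Choose unit vectors $v_y\in\mathbb R^k$ with $\langle v_y,v_{y'}\rangle=\frac12$ for $y\ne y'$. They exist because $k\ge K$ and this Gram matrix is positive definite.

On $\bigcup_yS_y$, define $f=\sum_yt_yv_y$. By (3), $f=t_yv_y$ on $S_y$, so $f$ is 1-Lipschitz on each $S_y$.

Now let $x\in S_y$ and $x'\in S_{y'}$ with $y\ne y'$. Put $s=t_y(x)$ and $s'=t_{y'}(x')$. Since $t_y(x')=t_{y'}(x)=0$, both $s$ and $s'$ are at most $\|x-x'\|$. Therefore

$$\|f(x)-f(x')\|^2=s^2-ss'+s'^2\le\max(s,s')^2\le\|x-x'\|^2.$$

By Kirszbraun's theorem, $f$ extends to a score on $\mathbb R^n$.

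For $s\in[0,D]$ and $y\ne y'$,

$$\|Dv_{y'}-sv_y\|^2=D^2-Ds+s^2\ge\tfrac34D^2>(2r)^2.\tag{6}$$

Let $\psi=y$ on $B(Dv_y,r)$, and let $\psi=\perp$ elsewhere. By (6) with $s=D$, these balls are disjoint. For $x\in A_y$, the ball around $f(x)$ is exactly $B(Dv_y,r)$. For $x\in S_y$, inequality (6) shows that it misses $B(Dv_{y'},r)$ for every $y'\ne y$. So the pattern is realized.

### Part 2

**The distribution.** Let $N=\lfloor n/2\rfloor\ge k+1$, and work in $\mathbb R^N\times\mathbb R^N\subseteq\mathbb R^n$. Fix $D>2\gamma$, to be chosen below. For $u\in\mathbb S^{N-1}$, put

$$L_u(s)=D\,(su,\ u/2),\qquad a_y(u)=L_u(3y/4),\qquad b_y(u)=L_u(y/4).$$

Let $P$ be the mixture of these quadruples over uniform $u$. We have

$$\|L_u(s)-L_{u'}(s')\|^2=D^2\Big(s^2+s'^2+\tfrac12-2\big(ss'+\tfrac14\big)\langle u,u'\rangle\Big).$$

This expression is affine in $\langle u,u'\rangle$. It equals $D^2(s-s')^2$ at $u'=u$, and $D^2((s+s')^2+1)$ at $u'=-u$. It is therefore at least $D^2$ whenever $|s-s'|\ge1$.

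It follows that $A_y=\{a_y(u):u\in\mathbb S^{N-1}\}$ and $S_y=A_y\cup\{b_y(u):u\in\mathbb S^{N-1}\}$ form a pattern of gap $D$. Hence $\mathcal R^\gamma(P)\le2dm$. The same formula gives

$$\|a_+(u)-a_-(-u)\|=D.\tag{7}$$

**Folded quadruples are unsolved.** Fix any score $f$ and any link. Define

$$\varphi(u)=f(a_-(u)),\qquad e(u)=\|\varphi(u)-\varphi(-u)\|.$$

The map $\varphi$ is $\frac{\sqrt{13}}4D$-Lipschitz, so $e$ is $2D$-Lipschitz.

Let $p_1,p_2,p_3,p_4$ be the images of $a_+(u),b_+(u),b_-(u),a_-(u)$ under $f$. Consecutive images are at most $D/2$ apart. By (7), $\|p_4-p_1\|\le D+e(u)$. We compare diagonals with sides, as in the non-embedding arguments of Enflo (1969):

$$\begin{aligned}\|p_3-p_1\|^2+\|p_4-p_2\|^2&=\|p_2-p_1\|^2+\|p_4-p_3\|^2+2\langle p_3-p_2,\ p_4-p_1\rangle\\&\le\tfrac32D^2+D\,e(u).\end{aligned}$$

If the quadruple at $u$ is solved, Lemma 1 makes the left side larger than $8r^2$. Then $e(u)>\delta D$, where

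$$\delta=\frac{8r^2}{D^2}-\frac32.$$

As $D\downarrow2\gamma$, we have $\delta\to(4\theta^2-3)/2>0$. Choose $D$ so close to $2\gamma$ that $\delta\ge\frac{\sqrt{13}}8(4\theta^2-3)$. Positivity of $\delta$ gives $D/2<2r$, so Lemma 3 applies to every quadruple. The certified risk is thus at least

$$2dm+\Delta_d\Pr_u\{e(u)\le\delta D\}.\tag{8}$$

**Some quadruples are folded.** By the Borsuk–Ulam theorem, $e(u_0)=0$ for some $u_0$. Then $e\le\delta D$ on the cap $\|u-u_0\|\le\delta/2$. The measure of this cap is positive and does not depend on the score or the link. By (8), $\mathcal C_H^r(P)>2dm$.

**In high dimension, most quadruples are folded.** The Poincaré inequality gives

$$\mathbb E\,e(u)^2\le4\sum_{j=1}^k\operatorname{Var}\varphi_j\le\frac{13kD^2}{4(N-1)}.$$

By Markov's inequality and $N-1\ge(n-3)/2$,

$$\Pr\{e>\delta D\}\le\frac{13k}{4\delta^2(N-1)}\le\frac{32k}{(4\theta^2-3)^2(n-3)}.$$

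Substituting this in (8) and using $2dm+\Delta_d=m$ finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Consider all $\xi_1,\xi_2,\xi_3\in Z$ with $\|\xi_i\|\le\frac12$ and $\|\xi_1+\xi_2+\xi_3\|\le\frac54$. Let $\kappa$ be the maximum of

$$\min\big(\|\xi_1+\xi_2\|,\ \|\xi_2+\xi_3\|\big)$$

over this compact set. Clearly $\frac12\le\kappa\le1$. If $\kappa=1$, strict convexity forces $\xi_1=\xi_2=\xi_3$, each of norm $\frac12$. Their sum would have norm $\frac32$, which is excluded. Hence $\kappa<1$.

Let $\kappa<\theta\le1$. Use the distribution of Appendix C with $N=\dim Z+1$ and $2\gamma<D<2r/\kappa$. Then $D/2\le2r$ and $\mathcal R^\gamma(P)\le2dm$.

If $e(u)\le D/4$, the increments $\xi_i=(p_{i+1}-p_i)/D$ satisfy the constraints above. One of the two diagonals then has length at most $\kappa D<2r$, so the quadruple is unsolved by Lemma 1. The Borsuk–Ulam theorem and the $2D$-Lipschitz property of $e$ give $e\le D/4$ on a cap of radius $\frac18$, whose measure does not depend on the score. Lemma 3 now yields $\mathcal C_H^r(P)>2dm$. Thus $\theta_H\le\kappa<1$. ∎

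## Appendix E. Proof of Corollary 4

**Part 1.** We have $\mathbb 1\{s\le0\}\le\phi_\mu(s)\le(1+\mu)\,\mathbb 1\{s<\mu\}$. Therefore

$$\ell_d^\gamma\le\ell_{\rm dr}^{\mu,\gamma}\le(1+\mu)\,\ell_d^{\gamma+\mu}.$$

Fix a pattern of gap $D>2\gamma$ and cost $c$. For large $i$ we have $\gamma+\mu_i<D/2$. The instance-specific pair from Step 1 of Appendix B then has surrogate risk at most $(1+\mu_i)c$. Consequently

$$\limsup_i\ \mathbb E\,\ell_d^\gamma\big(yg_i(x),\rho_i(x)\big)\le c.$$

By Lemma 2, we may replace $c$ by $\mathcal R^\gamma(P)$. The adversarial risk lies between $\mathcal R^\gamma(P)$ and the certified risk, so both converge to $\mathcal R^\gamma(P)$.

**Part 2.** Take the triangle from Step 2 of Appendix B with $\theta=1$. It satisfies $\mathcal R^\gamma\le2dm$ and $\mathcal C_H^\gamma\ge m$. The first construction of Step 3 has shifted risk at most $m$, so it is a minimizer. It predicts a label at the point $b_+=b_-$, which is wrong with probability $m$ even without an attack. Its adversarial risk is thus at least $m\ge\mathcal R^\gamma+\Delta_d$. ∎

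## Appendix F. Proof of Theorem 5

**Sufficiency.** Assign to the labels distinct sets $J_y\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$. Let $v_y$ be the indicator vector of $J_y$. Given a pattern of gap $D>2\gamma$, put

$$f_j=\max\{t_y:j\in J_y\},$$

with $\max\emptyset=0$. Each $f_j$ is 1-Lipschitz, and $f=t_yv_y$ on $S_y$ by (3).

For $y\ne y'$, a coordinate in $J_{y'}\setminus J_y$ shows that $\|Dv_{y'}-sv_y\|_\infty\ge D>2\gamma$ for all $s$. As in the argument following (6), the link that outputs $y$ on $B_Z(Dv_y,\gamma)$ and $\perp$ elsewhere realizes the pattern at radius $\gamma$.

**Necessity.** Suppose that $K>\binom{k}{\lfloor k/2\rfloor}$ and $4/\sqrt{17}<\theta\le1$. Rescale so that $2r=1$. Then $2\gamma<\sqrt{17}/4$.

Let $a_y$, $y\in\mathcal Y$, be the standard basis of $\mathbb R^K$, and put $b_y=a_y/4$. Let $P$ be uniform on the $2K$ examples $(a_y,y)$ and $(b_y,y)$. The sets $A_y=\{a_y\}$ and $S_y=\{a_y,b_y\}$ form a pattern of gap $\sqrt{17}/4$, so $\mathcal R^\gamma(P)\le d/2$.

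We claim that no score and link realize this pattern. Suppose that some do. After translating both, assume $f(0)=0$, and put

$$J_y=\{j:|f_j(a_y)|>3/4\}.$$

Let $y\ne y'$. By Lemma 1, some coordinate $j$ satisfies $|f_j(a_{y'})-f_j(b_y)|>1$. Negating $f_j$ changes none of the sets $J_y$, so we may assume $f_j(a_{y'})-f_j(b_y)>1$. The Lipschitz condition now gives three inequalities.

- Since $f_j(b_y)\ge-\frac14$, we have $f_j(a_{y'})>\frac34$.
- Since $f_j(a_{y'})\le1$, we have $f_j(b_y)<0$, and hence $f_j(a_y)<\frac34$.
- We have $f_j(a_y)\ge f_j(a_{y'})-\sqrt2>\frac34-\sqrt2>-\frac34$.

Thus $j\in J_{y'}\setminus J_y$. None of the $K$ sets $J_y$ contains another, which contradicts Sperner's theorem. This proves the claim.

Finally, take any score and link. The points $b_y$ are pairwise within distance $2r$. If one of them is certified correct, then by Lemma 1 none of the others is certified safe, and the certified risk is at least $\frac{K-1}{2K}\ge\frac14$. Otherwise each $b_y$ has loss at least $d$. By the claim, either some $a_y$ has loss at least $d$, or some $b_y$ has loss $1>2d$. Hence

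$$\mathcal C_H^r(P)\ge\min\Big\{\frac14,\ \frac d2+\frac d{2K}\Big\}>\frac d2\ge\mathcal R^\gamma(P).$$

Therefore $\theta_H\le4/\sqrt{17}$. ∎
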